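# Clustering Equal Normal Means with an Arbitrary Prior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior number of blocks $B$ in Crowley's product partition model, when the $n$ observations are independent and normal with a common mean and unit variance. Crowley found a Poisson limit for the posterior odds when the concentration parameter is $m=\lambda/\ln n$ and the variance parameter satisfies $\sigma_0^2<0.5$. We give an explicit approximation to the posterior law of $B$. Its expected total variation error tends to zero uniformly over all $\sigma_0^2>0$ and over bounded $m$. For $m=\lambda/\ln n$, the Poisson limit with mean $\lambda$ holds for $B-1$ at every fixed $\sigma_0^2$. For the same $m$ and $\sigma_0^2=n^\gamma$, the limit is Poisson with mean $\lambda(1-\gamma)$ if $0\le\gamma<1/2$, a random law if $\gamma=1/2$, and a point mass at zero if $\gamma>1/2$. For bounded $m$, the posterior concentrates on one block if and only if $(m\ln n)^2=o(1+\sigma_0^2/\sqrt n)$.

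*Key words and phrases.* Normal means, number of blocks, phase transition, Poisson approximation, product partition models.

## 1 Introduction

Suppose that $X_i\sim N(\mu_i,1)$ independently for $i=1,\dots,n$, and write $\mathbf X=(X_1,\dots,X_n)$. A product partition model divides the indices into a random number $B$ of blocks and gives each block a single mean. We ask how many blocks the posterior produces when one would be enough.

The model of Crowley (1993) has a concentration parameter $m$ and a variance parameter $\sigma_0^2$. For standard normal data, $m=\lambda/\ln n$ and fixed $\sigma_0^2<0.5$, her main theorem states that
$$\frac{P(B-1=k\mid\mathbf X)}{P(B=1\mid\mathbf X)}\to\frac{\lambda^k}{k!}$$
in probability, for each fixed $k$. Her simulations pointed to a Poisson law for larger $\sigma_0^2$ too, possibly with a different mean, and she left that case open.

We remove the restriction on $\sigma_0^2$ entirely, and allow it to depend on $n$ in any way. We also allow any bounded sequence $m$, and we approximate the whole posterior law of $B$ in total variation. This identifies where the Poisson approximation fails and what replaces it. Throughout, $m$ and $\sigma_0^2$ are nonrandom and the true means are equal.

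Section 2 describes the model and earlier work. Section 3 introduces the approximating distributions. In Section 4 we state and prove the approximation theorem. In Section 5 we deduce limit laws, and necessary and sufficient conditions for Poisson approximation and for consistency.

## 2 The product partition model

In the models of Hartigan (1990), the prior probability of a partition $\rho$ is proportional to a product of cohesions, one for each block. Crowley (1993) gives a block $S$ with $n_S$ elements the cohesion $(n_S-1)!/m^{n_S-1}$. Given $\rho$, the block means are independent $N(\mu_0,\sigma_0^2/n_S)$ variables. See Crowley (1997) for the use of such models in estimation.

Write $v=\sigma_0^2$. By equation (3) of Crowley (1993), a partition with $k+1$ blocks has posterior probability proportional to
$$m^k\,\frac{\prod_{S\in\rho}(n_S-1)!}{(n-1)!}\,\Phi_\rho,\qquad
\Phi_\rho=(1+v)^{-k/2}\exp\Big(\frac{v}{2(1+v)}\sum_{S\in\rho}n_S(\overline X_S-\overline X)^2\Big).\tag{1}$$
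Here $\overline X_S$ is the average over $S$. This expression does not involve $\mu_0$, and it is unchanged by a translation of the data.

Crowley's theorem is the closest earlier result that we know. The same prior on partitions occurs in Dirichlet process mixtures. For those mixtures, Miller and Harrison (2013) proved inconsistency of the number of clusters on standard normal data. Ascolani, Lijoi, Rebaudo and Zanella (2023) obtained consistency for certain kernels by putting a prior on the concentration parameter. Ascolani (2026) showed that the number of clusters has order $\ln n$ for well specified smooth location mixtures with a large enough fixed concentration parameter. In these papers the law of a block mean does not depend on the size of the block, so their results do not cover (1).

## 3 Distributions for the number of blocks

Put
$$L=\ln n,\qquad w=\min(1+v,\sqrt n),\qquad \Lambda=m\ln(n/w),\qquad c=\frac{v}{\sqrt{2n}},$$
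so that $mL/2\le\Lambda\le mL$. The data will enter the approximation only through
$$R=\sum_{i=1}^n(X_i-\overline X)^2,\qquad G=\frac{R-n}{\sqrt{2n}}.$$
When the means are equal, $G$ is asymptotically standard normal.

For real $g$, let $\psi_g(t)=\exp(gt-t^2/2)$. Define a probability distribution on $k=0,1,2,\dots$ by
$$q_{\Lambda,c,g}(k)\ \propto\ \frac{\Lambda^k}{k!}\,E\,\psi_g(c\chi^2_k),\tag{2}$$
where $\chi_0^2=0$ and the expectation is over the chi-square variable only. The weights are summable because $\psi_g\le e^{g^2/2}$. At $c=0$, (2) is the Poisson law $\mathrm{Poi}(\Lambda)$.

We write $p_n$ for the posterior law of $B-1$ and $d_{TV}$ for total variation distance.

## 4 Uniform approximation when the means are equal

**Theorem 1** *Let $X_1,\dots,X_n$ be independent $N(\mu,1)$ variables, and let the posterior be given by (1). For every $0<M<\infty$,*
$$\sup_{0<m\le M}\ \sup_{\sigma_0^2>0}\ E\,d_{TV}(p_n,\,q_{\Lambda,c,G})\to0\qquad\text{as }n\to\infty.$$

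The two factors in (2) have simple interpretations. Blocks much smaller than $w$ have too little posterior weight to matter, and the remaining sizes $j$ contribute $\sum m/j\approx\Lambda$. The data detect these remaining blocks only through their effect on the sample variance, which accounts for $\psi_G$.

Crowley's proof uses the second moment of $\Phi_\rho$, which is infinite for $v\ge1$ when $\rho$ has more than one block. We instead fix the block contrasts and take second moments conditionally on a residual sum of squares. Averaging likelihood ratios over alternatives and bounding their second moments is a standard method in testing; see Ingster and Suslina (2003). See also Lockhart (2016) for averages over groups, and Han and Niles-Weed (2024) for permutation mixtures.

We may take $\mu=0$. Fix $g_0>0$ and let
$$\mathcal E=\{|G|\le g_0,\ \max_i|X_i-\overline X|\le L\}.$$
In this section, the positive constants $C$ and the constants in $O(\cdot)$ depend only on $M$ and $g_0$. We take $n$ larger than a number depending only on these. In particular, all estimates are uniform in $m$ and $v$.

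For a vector $\theta$, let $F_\theta(x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$. For $\theta\in\mathbb R^n$, let $\overline F_\theta$ be the average of $F_\theta(\pi\mathbf X)$ over all permutations $\pi$ of the coordinates, and put
$$t_\theta=\frac{|\theta|^2}{\sqrt{2n}},\qquad Y_\theta=\frac{\overline F_\theta}{\psi_G(t_\theta)}.$$
We call a vector *centered* if its coordinates sum to zero.

A *point* is a pair $(j,\xi)$ with size $j\in\{1,\dots,n-1\}$ and mark $\xi\in\mathbb R$. Let $H=\exp(L^{1/8})$. A point is *small* if $j<wH$, *large* if $j>n/H$, and *medium* otherwise. A list $\omega=((j_1,\xi_1),\dots,(j_k,\xi_k))$ is *feasible* if $\sum j_r<n$.

A feasible list determines a vector as follows. Move its small points to the front, otherwise preserving the order, and renumber. Cut $\{1,\dots,n\}$ into consecutive blocks $S_1,\dots,S_k$ of sizes $j_1,\dots,j_k$ and a remainder $S_{k+1}$. Let $e_r$ be the centered unit vector that is a positive constant on $S_r$, constant on $S_{r+1}\cup\dots\cup S_{k+1}$, and zero elsewhere. Then $e_1,\dots,e_k$ form an orthonormal basis of the centered vectors that are constant on each block, and $\|e_r\|_1\le2\sqrt{j_r}$. Set
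$$\theta(\omega)=\sum_{r=1}^k\xi_re_r.$$

Let $\nu$ be the measure on points that gives mass $m/j$ to size $j$, with a $N(0,v)$ mark. Let $\Pi=\sum_{k\ge0}\nu^{\otimes k}/k!$, a measure on lists. The first lemma is a version of the familiar Poisson description of Ewens partitions; see Arratia, Barbour and Tavaré (2003).

**Lemma 2** *The law $p_n$ is the law of the length $k$ of $\omega$ under the normalized version of*
$$\overline F_{\theta(\omega)}\,1\{\omega\text{ feasible}\}\,\Pi(d\omega).\tag{3}$$
*The measure (3) has total mass at least one.*

**Proof** For $\rho=\{S_1,\dots,S_{k+1}\}$, the sum of squares in (1) equals $\sum_r\langle e_r,\mathbf X\rangle^2$. Integrating $F_{\theta(\omega)}(\mathbf X)$ over the marks therefore gives $\Phi_\rho$. Hence integrating $\overline F_{\theta(\omega)}$ gives the average $\overline\Phi(j_1,\dots,j_{k+1})$ of $\Phi_\rho$ over partitions with these block sizes. This is a symmetric function of the sizes.

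The sum of (1) over partitions with $k+1$ blocks is
$$\frac{m^k}{(k+1)!}\sum_{j_1+\dots+j_{k+1}=n}\frac{n\,\overline\Phi}{j_1\cdots j_{k+1}}
=\frac{m^k}{k!}\sum_{j_1+\dots+j_k<n}\frac{\overline\Phi}{j_1\cdots j_k}.$$
For the equality, replace $n$ in the numerator by $\sum j_r$ and use symmetry. The right side is the mass that (3) gives to lists of length $k$. The empty list has mass one. □

**Lemma 3** *Let $n/2\le n'\le n$. Let $Z$ be standard normal in a Euclidean space of dimension $n'-1$, and put $G'=(|Z|^2-n')/\sqrt{2n'}$. Let $\beta$ be a vector in this space with $y=|\beta|^2\le4\sqrt nL^3$. On the event $|G'|\le L^3$,*
$$E\big(F_\beta(Z)\,\big|\,|Z|\big)=\psi_{G'}\big(y/\sqrt{2n'}\big)\,\big(1+O(L^9/\sqrt n)\big).$$

**Proof** Put $d=n'-1$ and $z=y|Z|^2$. Let $\zeta_1,\zeta_2,\dots$ be the positive zeros of the Bessel function $J_{d/2-1}$. Given its length, $Z$ is uniform on a sphere, so
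$$E\big(e^{\langle\beta,Z\rangle}\,\big|\,|Z|\big)=\sum_{r\ge0}\frac{\Gamma(d/2)(z/4)^r}{r!\,\Gamma(d/2+r)}=\prod_i(1+z/\zeta_i^2).$$
The last equality is the product formula for Bessel functions (Watson, 1944, Section 15.41). Rayleigh's sums (Watson, 1944, Section 15.51) are
$$\sum\zeta_i^{-2}=\frac1{2d},\qquad\sum\zeta_i^{-4}=\frac1{2d^2(d+2)},\qquad\sum\zeta_i^{-6}=\frac1{d^3(d+2)(d+4)}.$$
Since $0\le\ln(1+x)-x+x^2/2\le x^3/3$ for $x\ge0$,
$$\ln E\big(F_\beta(Z)\,\big|\,|Z|\big)=\frac{y(|Z|^2-d)}{2d}-\frac{y^2|Z|^4}{4d^2(d+2)}+O(y^3/n^2).$$
Substituting $|Z|^2=n'+G'\sqrt{2n'}$ turns the right side into $G'y/\sqrt{2n'}-y^2/(4n')+O(L^9/\sqrt n)$. □

We next bound a permutation moment generating function, with the correct leading constant. The proof uses the exchangeable pair method of Chatterjee (2007). Barber (2024) gives related inequalities with asymptotically sharp constants.

**Lemma 4** *Let $\beta\in\mathbb R^{n'}$ be centered, with $|\beta|^2=y$ and $\|\beta\|_\infty\le\delta\le1$. Let $W=\langle\beta,\pi\beta\rangle$ for a uniform random permutation $\pi$, and put $\tau=y^2/n'$. For $0\le s\le2$,*
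$$\ln Ee^{sW}\le\frac{s^2\tau}2+C\delta^2\tau+\frac{C(1+\tau)^2}{n'}.$$

**Proof** Write $b=\pi\beta$ and $\phi(s)=Ee^{sW}$. Let $E_s$ denote expectation after weighting by $e^{sW}/\phi(s)$. Exchange $b_I$ and $b_J$, where $I,J$ are independent uniform indices, and call the resulting inner product $W'$. The pair $(W,W')$ is exchangeable, and $W-W'=(\beta_I-\beta_J)(b_I-b_J)$. As $\beta$ is centered,
$$E(W-W'\mid\pi)=\frac{2W}{n'},\qquad E\big((W-W')^2\mid\pi\big)=\frac{2n'\sum\beta_i^2b_i^2+2y^2+4W^2}{n'^2}.$$
It follows that $\phi'(s)=(n'/4)E[(W-W')(e^{sW}-e^{sW'})]$. Using $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})/2$, we obtain
$$|(\ln\phi)'(s)|\le|s|\,E_s\Big(\frac12\sum\beta_i^2b_i^2+\frac\tau2+\frac{W^2}{n'}\Big).$$

A transposition changes $W$ by at most $4\delta^2$. So the weighted probabilities of any two values of $\pi(i)$ have ratio at most $e^{4|s|\delta^2}$, and each is at most $e^{4|s|\delta^2}/n'$. Thus $E_s\sum\beta_i^2b_i^2\le e^{4|s|\delta^2}\tau$, and
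$$|(\ln\phi)'(s)|\le|s|\big(\tau+C\delta^2\tau+E_sW^2/n'\big),\qquad|s|\le3.\tag{4}$$

The bound $W^2\le y^2$ in (4) gives $\phi(s)\le e^{C\tau}$ for $|s|\le3$. Also $\phi\ge1$, since $EW=0$. For $0\le s\le2$ we therefore have
$$E_se^{|W|}\le\phi(s+1)+\phi(s-1)\le2e^{C\tau}.$$
Integrating the resulting tail bound gives $E_sW^2\le C(1+\tau)^2$. Insert this in (4) and integrate. □

The next lemma is the main step. Once $\psi_G$ has been divided out, a component of $\theta$ with uniformly small coordinates can be dropped, even when the other component has large coordinates.

**Lemma 5** *Let $\theta\in\mathbb R^n$ be centered, with $|\theta|^2\le\sqrt nL^3$.*

*(a) $E(Y_\theta1_{\mathcal E})\le2$.*

*(b) Let $D$ be a set of at most $n^{3/4}$ indices. Suppose that $\theta=\alpha+\beta$, where $\alpha$ and $\beta$ are centered, $\alpha$ is constant off $D$, and $\beta$ vanishes on $D$. If $\|\beta\|_\infty\le\delta\le L^{-3}$, then*
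$$E\big(|Y_\theta-Y_\alpha|1_{\mathcal E}\big)\le CL^3(\delta+n^{-1/10}).$$

**Proof** The data are exchangeable and $G$ is permutation invariant. Lemma 3 with $n'=n$ therefore gives
$$E(Y_\theta1_{\mathcal E})\le E\Big(1\{|G|\le g_0\}\frac{F_\theta(\mathbf X)}{\psi_G(t_\theta)}\Big)\le2.\tag{5}$$

For (b), put $n'=n-|D|$. Let $U$ be the projection of $\mathbf X$ on the centered vectors that are constant off $D$. Let $Z$ be its projection on the centered vectors that vanish on $D$. These spaces are orthogonal, with dimensions $|D|$ and $n'-1$. Hence $U$ and $Z$ are independent, and
$$R=|U|^2+|Z|^2,\qquad t_\theta=t_\alpha+t_\beta,\qquad F_\theta(\mathbf X)=F_\alpha(U)F_\beta(Z).$$
Let $A$ be the average of $F_{\pi\beta}(Z)$ over permutations of the indices outside $D$. Averaging $F_\alpha(U)A$ over all permutations of $\mathbf X$ gives $\overline F_\theta$. By the triangle inequality,
$$E\big(|Y_\theta-Y_\alpha|1_{\mathcal E}\big)\le E\Big(1\{|G|\le g_0\}\frac{F_\alpha(U)}{\psi_G(t_\alpha)}\Big|\frac{\psi_G(t_\alpha)}{\psi_G(t_\theta)}A-1\Big|\Big).\tag{6}$$

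We first estimate $A$. Define $G'$ as in Lemma 3 and $y,W,\tau$ as in Lemma 4. Put $t'=y/\sqrt{2n'}$ and suppose that $|G'|\le L^3$. Lemma 3 gives
$$E(A\mid|Z|)=\psi_{G'}(t')\big(1+O(L^9/\sqrt n)\big).$$
For the second moment, note that $F_\beta F_{\pi\beta}=e^WF_{\beta+\pi\beta}$ and $|\beta+\pi\beta|^2=2y+2W\le4y$. Lemma 3 then gives
$$\frac{E(A^2\mid|Z|)}{\psi_{G'}(t')^2}=\big(1+O(L^9/\sqrt n)\big)\,E_\pi\exp\Big(sW-\frac{W^2}{n'}-\frac\tau2\Big),$$
where
$$s=1+\frac{2G'}{\sqrt{2n'}}-\frac{2y}{n'}=1+O(L^3/\sqrt n).$$
We have $\tau\le2L^6$ and $\delta^2L^6\le1$. By Lemma 4, the ratio above is at most $1+C(\delta^2L^6+L^9/\sqrt n)$. The Cauchy–Schwarz inequality now yields
$$E\Big(\Big|\frac A{\psi_{G'}(t')}-1\Big|\ \Big|\ U,|Z|\Big)\le C(\delta L^3+L^{9/2}n^{-1/4}).\tag{7}$$

Let $\mathcal G$ be the event $\big||U|^2-|D|-|\alpha|^2\big|\le n^{2/5}$. On $\mathcal G\cap\{|G|\le g_0\}$ we have
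$$|Z|^2-n'=R-n-|\alpha|^2+O(n^{2/5}).$$
Since $n/n'=1+O(n^{-1/4})$, it follows that $G'=G-t_\alpha+O(n^{-1/10})$ and $t'=t_\beta(1+O(n^{-1/4}))$. In particular $|G'|\le L^3$, because $t_\alpha\le L^3/\sqrt2$. Moreover,
$$\psi_{G'}(t')=\psi_{G-t_\alpha}(t_\beta)\big(1+O(L^3n^{-1/10})\big)=\frac{\psi_G(t_\theta)}{\psi_G(t_\alpha)}\big(1+O(L^3n^{-1/10})\big).$$
In (6), condition on $U$ and $|Z|$, which determine $G$. By (7), and by (5) applied to $\alpha$, the event $\mathcal G$ contributes at most $CL^3(\delta+n^{-1/10})$.

On $\{|G|\le g_0\}$, both $1/\psi_G(t_\alpha)$ and $1/\psi_G(t_\theta)$ are at most $e^{L^6}$. Also $A$ is independent of $U$ and has mean one. So $\mathcal G^c$ contributes at most $2e^{L^6}E(F_\alpha(U)1_{\mathcal G^c})$. After weighting by $F_\alpha(U)$, we have $U=\alpha+U_0$ with $U_0$ standard normal, and
$$|U|^2-|D|-|\alpha|^2=(|U_0|^2-|D|)+2\langle\alpha,U_0\rangle.$$
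As $|D|\le n^{3/4}$ and $|\alpha|^2\le\sqrt nL^3$, the usual chi-square and normal tail bounds give $E(F_\alpha(U)1_{\mathcal G^c})\le C\exp(-n^{1/20}/C)$. This contribution is therefore $O(n^{-1/10})$. □

Next we compare (2) with a Poisson law of smaller mean. Let $a\in(0,1)$ be the unique positive root of
$$(1+2c)a^2+2c^2\Lambda a^5=1,\tag{8}$$
and define
$$\kappa=a\Lambda,\qquad m_*=am,\qquad v_*=a^2v,\qquad c_*=a^2c,\qquad t_0=c_*\kappa.\tag{9}$$
Let $K\sim\mathrm{Poi}(\kappa)$ and, given $K$, let $T\sim c_*\chi^2_K$. Put
$$h_g(t)=\exp\big(-(t-t_0-g-1)^2/2\big).$$
This function is bounded by one and has Lipschitz constant at most one.

**Lemma 6** *(a) We have $c_*^2\kappa\le1/2$, $ET=t_0$ and $\mathrm{Var}(T)=3c_*^2\kappa$.*

*(b) For a list, write $t=\sum\xi_r^2/\sqrt{2n}$. Let $\Pi_*$ be defined like $\Pi$, with $m_*,v_*$ in place of $m,v$. Then $\psi_g(t)\Pi(d\omega)$ is proportional to $h_g(t)\Pi_*(d\omega)$.*

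*(c) We have*
$$q_{\Lambda,c,g}(k)=\frac{E(h_g(T)1\{K=k\})}{Eh_g(T)},\qquad Eh_g(T)\ge\exp\Big(-\frac34-\frac{(g+1)^2}2\Big).$$

**Proof** By (8), $c_*^2\kappa=c^2\Lambda a^5\le1/2$. The moments of $T$ are those of a compound Poisson sum. This proves (a).

Completing the square shows that $\psi_g(t)$ is proportional to $e^{-(1+t_0)t}h_g(t)$. Equation (8) can be written $a^{-2}=1+2c(1+t_0)$. Hence multiplying the $N(0,v)$ density by $\exp(-(1+t_0)\xi^2/\sqrt{2n})$ gives $a$ times the $N(0,v_*)$ density. This proves (b), and the same calculation in (2) gives the formula in (c). The lower bound follows from (a) and Jensen's inequality. □

Call a point *admissible* unless both $j\le w$ and $\xi^2>16L^2j$. Let $\mathcal A$ be the set of lists of admissible points with $k\le L^2$ and $\sum\xi_r^2\le wL^3$.

**Lemma 7** *The mass that (3) gives to $\mathcal A^c$, multiplied by $1_{\mathcal E}$, has expectation tending to zero.*

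**Proof** The event $\mathcal E$ is permutation invariant. Hence $E(\overline F_\theta1_{\mathcal E})=P_\theta(\mathcal E)$, where $P_\theta$ is the law $N(\theta,I)$. The total mass of $\Pi$ is at most $e^{M(1+L)}$.

Lists with $k>L^2$ have $\Pi$-mass at most
$$e^{-L^2}\int e^k\,d\Pi\le\exp\big(-L^2+eM(1+L)\big).$$

Next consider lists with $\sum\xi_r^2>wL^3$. Suppose that $w=1+v$. Since $Ee^{\xi^2/(4v)}=\sqrt2$, these lists have $\Pi$-mass at most $\exp(-L^3/4+\sqrt2M(1+L))$. Suppose instead that $w=\sqrt n$. Under $P_\theta$, $R$ is noncentral chi-square, and taking $s=n^{-1/2}$ gives
$$P_\theta(\mathcal E)\le e^{s(n+g_0\sqrt{2n})}(1+2s)^{-(n-1)/2}\exp\Big(-\frac{s|\theta|^2}{1+2s}\Big)\le Ce^{-L^3/3}.$$

Finally, if the $r$th point is inadmissible, then
$$4L\sqrt{j_r}<|\xi_r|=|\langle\theta,e_r\rangle|\le2\sqrt{j_r}\,\|\theta\|_\infty.$$
So $|\theta_i|>2L$ for some $i$. Under $P_\theta$ we have $X_i-\overline X\sim N(\theta_i,1-1/n)$, and hence $P_\theta(\mathcal E)\le e^{-L^2/2}$. Both bounds on $P_\theta(\mathcal E)$ still tend to zero after multiplication by $e^{M(1+L)}$. □

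**Proof of Theorem 1** Let $\nu_*$ be defined like $\nu$, with parameters $m_*,v_*$, and restricted to admissible points. Let $Q$ be the normalized version of $\sum\nu_*^{\otimes k}/k!$. Thus $Q$ is the law of a Poisson process with intensity $\nu_*$, listed in random order. By Lemmas 2, 6(b) and 7, on $\mathcal E$ it suffices to study the law of $k$ under the normalized version of
$$\mathcal M(d\omega)=Y_{\theta(\omega)}\,h_G(t)\,1\{\omega\in\mathcal A,\ \omega\text{ feasible}\}\,Q(d\omega).$$

*Step 1: intensities.* We have $\kappa\le ML$, $m_*\le2\kappa/L$ and $t_0\le\sqrt{\kappa/2}$. Also
$$\frac1{v_*}=\frac1v+\frac{2(1+t_0)}{\sqrt{2n}},$$
which shows that $v_*\le w$.

We claim that $\nu_*(j\le w)\le Cm_*\ln L$. For $w\le L$ this is a bound on a harmonic sum. For $w>L$ we have $v\ge w/2$, and the last display gives $v_*\ge w/L$. A point of size $j\le w$ is then admissible with probability at most $4L^{3/2}\sqrt{j/w}$. So the sizes $j\le w/L^3$ contribute $O(m_*)$, and the other sizes up to $w$ contribute $O(m_*\ln L)$. This proves the claim.

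Call a point *regular* if $wL^{11}\le j\le n/L^3$. Regular points and medium points are always admissible. Summing $m_*/j$ and using the claim, we find
$$|\nu_*(\text{regular})-\kappa|+\nu_*(\text{not regular})\le C\kappa(\ln L)/L,\tag{10}$$
$$|\nu_*(\text{medium})-\kappa|+\nu_*(\text{small or large})\le C\kappa L^{-7/8}.\tag{11}$$

*Step 2: the total mass of $\mathcal M$.* Let $\mathcal R$ be the set of lists whose points are all regular, and put $p=Q(\mathcal R)$. By (10),
$$p\ge L^{-C},\qquad\text{and}\qquad p\ge1/2\ \text{ if }\kappa\le L^{3/4}.\tag{12}$$
Given $\mathcal R$, the length $k$ is Poisson with mean $\kappa'=\nu_*(\text{regular})$, and $t\sim c_*\chi_k^2$. By (10) and Lemma 6(a),
$$E_Q\big((t-t_0)^2\mid\mathcal R\big)=3c_*^2\kappa'+c_*^2(\kappa'-\kappa)^2\le2.$$
Jensen's inequality gives $E_Q(h_G(t)\mid\mathcal R)\ge3h_0$ on $\mathcal E$, where $h_0>0$ depends only on $g_0$. Markov's inequality and $v_*\le w$ give $Q(\mathcal A^c\mid\mathcal R)=O(1/L)$.

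A list in $\mathcal A\cap\mathcal R$ is feasible, with a remainder block of size at least $n-n/L$. All its blocks therefore have size at least $wL^{11}$. Since $\theta$ is constant on blocks and $|\theta|^2\le wL^3$, we have $\|\theta\|_\infty\le L^{-4}$. Apply Lemma 5(b) with $D$ empty and $\alpha=0$. As $Y_0=1$,
$$E\Big(1_{\mathcal E}\int_{\mathcal A\cap\mathcal R}|Y_\theta-1|\,dQ\Big)\le Cp/L.$$
Hence $\mathcal M$ has mass at least $h_0p$ on $\mathcal E$, except on an event of probability $O(1/L)$.

Call a change to $\mathcal M$ *negligible* if its total variation norm, multiplied by $1_{\mathcal E}$, has expectation $o(p)$. On $\mathcal E$, a negligible change alters the normalized measure by $o(1)$ in probability. By Lemma 5(a), deleting a nonrandom set of $Q$-probability $o(p)$ is negligible.

*Step 3: two deletions.* Define
$$\Delta=\sum_{\text{small or large points}}\Big(1+\frac{\xi_r^2}{v_*}\Big),\qquad
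\Delta_0=\begin{cases}0,&\kappa\le L^{3/4},\\ L^{1/4},&\kappa>L^{3/4}.\end{cases}$$
If $\kappa\le L^{3/4}$, then (11) gives $Q(\Delta>\Delta_0)=O(L^{-1/8})$.

For the other case, note that for a point of any given size, $\exp((1+\xi^2/v_*)/4)$ has mean at most $\sqrt2e^{1/4}<2$. Restriction to admissible marks can only reduce this mean. Thus $E_Qe^{\Delta/4}\le\exp(CL^{1/8})$ by (11), and
$$Q(\Delta>L^{1/4})\le\exp(CL^{1/8}-L^{1/4}/4).$$
In both cases $Q(\Delta>\Delta_0)=o(p)$, by (12).

Let $\Sigma$ be the total size of the large points. If a list in $\mathcal A$ has $n-2nH^{-1/2}<\Sigma<n$, then it has a large point of size at least $n/(2L^2)$. Sum over the choice of this point and integrate it out first (Mecke's formula). Given the other points, its size must lie in an interval of length $2nH^{-1/2}$. Each such size has intensity at most $2ML^2/n$. These lists therefore have $Q$-probability $O(L^2H^{-1/2})=o(p)$.

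We may thus restrict $\mathcal M$ to
$$\mathcal B=\{\Delta\le\Delta_0,\ \Sigma\le n-2nH^{-1/2}\}.$$
Every list in $\mathcal A\cap\mathcal B$ is feasible, with a remainder block of size at least $2nH^{-1/2}-L^2n/H\ge wH$.

*Step 4: replacing $Y_\theta$.* For a list in $\mathcal A\cap\mathcal B$, let $D$ be the union of the blocks of the small points. Let $\alpha$ be the sum of $\xi_re_r$ over the small points, and let $\beta=\theta-\alpha$. By construction, $\alpha$ depends only on the sublist of small points and is constant off $D$. Also $|D|\le L^2wH\le n^{3/4}$.

The vector $\beta$ vanishes on $D$. It is constant on each remaining block, and those blocks have size at least $wH$. Hence $\|\beta\|_\infty^2\le L^3/H$, and Lemma 5(b) gives
$$E\big(|Y_\theta-Y_\alpha|1_{\mathcal E}\big)=O(L^{9/2}H^{-1/2})=o(p).$$
After negligible changes, $\mathcal M$ has become
$$Y_\alpha1_{\mathcal B}\cdot h_G(t)1_{\mathcal A}\,Q(d\omega).\tag{13}$$

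*Step 5: the medium points.* Fix data in $\mathcal E$. Condition on the sublist of small and large points, and suppose that it satisfies $\mathcal B$ and has $i$ points. The factor $Y_\alpha1_{\mathcal B}$ is now constant. Under $Q$ the medium points are independent of this sublist. Therefore
$$k=i+K',\qquad t=c_*(\Delta-i)+c_*\chi^2_{K'},$$
where $K'$ is Poisson with mean $\kappa''=\nu_*(\text{medium})$. Since $\Delta\le L^{1/4}$, Markov's inequality shows that $\mathcal A^c$ has conditional probability $O(1/L)$.

The laws of $i+K'$ and $K$ are at total variation distance $O(L^{-1/8})$. Indeed, if $\kappa\le L^{3/4}$, then $i=0$, and $|\kappa''-\kappa|=O(L^{-1/8})$ by (11). If $\kappa>L^{3/4}$, then $i+|\kappa''-\kappa|=O(L^{1/4})$. By unimodality, a unit shift changes either Poisson law by its largest atom, which is $O(\kappa^{-1/2})$. Increasing a Poisson mean amounts to adding an independent Poisson variable. So the distance is $O(L^{1/4}\kappa^{-1/2})=O(L^{-1/8})$.

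Couple the variables so that $K=i+K'$ except with probability $O(L^{-1/8})$. Form $\chi^2_K$ and $\chi^2_{K'}$ as partial sums of one sequence of squared standard normals, independent of $(K,K')$. Then
$$E\big(|t-T|\,1\{K=i+K'\}\big)\le c_*\Delta\le\frac{\Delta_0}{\sqrt{2\kappa}}=O(L^{-1/8}).$$
Because $h_G$ is bounded and Lipschitz, it follows that, uniformly over sets $V$ of integers,
$$E\big(h_G(t)1_{\mathcal A}1\{k\in V\}\big)=E\big(h_G(T)1\{K\in V\}\big)+O(L^{-1/8}).$$
By Lemma 6(c), the conditional law of $k$ under (13) is within $O(L^{-1/8})$ of $q_{\Lambda,c,G}$. The bound is uniform in the conditioning, so it also holds for the unconditional law of $k$ under the normalized version of (13).

We have shown that
$$\limsup_{n\to\infty}\ \sup_{m\le M,\ v>0}E\,d_{TV}(p_n,q_{\Lambda,c,G})\le\lim_{n\to\infty}P(\mathcal E^c)=P(|N(0,1)|>g_0).$$
Letting $g_0\to\infty$ completes the proof. □

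## 5 Limit laws as the prior variance grows

In this section the data and the model are as in Theorem 1, and $m$ and $\sigma_0^2$ may depend on $n$. Limits of random quantities are in probability unless stated otherwise. We begin with Crowley's scaling of $m$.

**Theorem 8** *Suppose that $m\ln n\to\lambda\in(0,\infty)$.*

*(a) If $\sigma_0^2=o(\sqrt n)$ and $\ln(1+\sigma_0^2)/\ln n\to\gamma\in[0,1/2]$, then*
$$d_{TV}\big(p_n,\mathrm{Poi}(\lambda(1-\gamma))\big)\to0.$$
*In particular, the limit is $\mathrm{Poi}(\lambda)$ for every fixed $\sigma_0^2>0$.*

*(b) If $\sigma_0^2/\sqrt{2n}\to c_0\in(0,\infty)$, then $d_{TV}(p_n,q_{\lambda/2,c_0,G})\to0$. The odds $p_n(1)/p_n(0)$ converge in distribution to a nondegenerate random variable.*

*(c) If $\sigma_0^2/\sqrt n\to\infty$, then $P(B=1\mid\mathbf X)\to1$.*

**Proof** In the three cases, $(\Lambda,c)$ tends to $(\lambda(1-\gamma),0)$, $(\lambda/2,c_0)$ and $(\lambda/2,\infty)$. For $k\ge1$, $E\psi_g(c\chi_k^2)$ then tends to $1$, $E\psi_g(c_0\chi^2_k)$ and $0$, respectively, uniformly for bounded $g$. The weights in (2) are at most $e^{g^2/2}\Lambda^k/k!$, and the weight at $k=0$ is one. Dominated convergence and Theorem 1 give the three limits.

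In (b), the limiting odds are the value of the function $g\mapsto(\lambda/2)E\psi_g(c_0\chi_1^2)$ at a standard normal variable. This function is continuous and strictly increasing. □

Part (a) contains Crowley's theorem and settles the case that she left open. Her simulation with $n=20$, $\lambda=1$ and $\sigma_0^2=5$ gave a fitted mean of $0.88$. By (a), the limiting law has mean $\lambda$ for every fixed $\sigma_0^2$. Our estimates are asymptotic and say nothing about accuracy at such small sample sizes.

We now allow any bounded $m$. Recall that $\kappa$ and $c_*$ are defined by (8) and (9).

**Theorem 9** *Suppose that $0<m\le M$.*

*(a) $P(B=1\mid\mathbf X)\to1$ if and only if $(m\ln n)^2=o(1+\sigma_0^2/\sqrt n)$.*

*(b) Suppose that $\liminf\Lambda>0$. Then $d_{TV}(p_n,\mathrm{Poi}(\Lambda))\to0$ if and only if $\sigma_0^2=o(\sqrt n\,\Lambda^{-3/4})$.*

*(c) Suppose that $\kappa\to\infty$ and $c_*^2\kappa\to\eta\in[0,1/2]$. Then the Kolmogorov distance between the posterior law of $(B-\kappa)/\sqrt\kappa$ and*
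$$N\Big(\frac{\sqrt\eta\,(G+1)}{1+3\eta},\ \frac{1+2\eta}{1+3\eta}\Big)$$
*tends to zero. If $c^2\Lambda\to\infty$ and $\Lambda^2/c\to\infty$, these hypotheses hold with $\eta=1/2$, and $\kappa\sim(n\Lambda^4/\sigma_0^4)^{1/5}$.*

**Proof** By Theorem 1 we may replace $p_n$ by $q=q_{\Lambda,c,G}$.

(a) Put $x=\Lambda^2/(1+2c)$. Equation (8) reads $\kappa^2/x+2c^2\kappa^5/\Lambda^4=1$. One of the two terms is at least $1/2$, and $\Lambda^2/(2c)\ge x$. Hence
$$\min\big((x/2)^{1/2},x^{2/5}\big)\le\kappa\le x^{1/2}.\tag{14}$$
The stated condition is equivalent to $x\to0$, and so to $\kappa\to0$. If $\kappa\to0$, Lemma 6(c) gives $q(0)\to1$.

Conversely, suppose that $\kappa$ is bounded away from zero along a subsequence. Then so is $P(K\ge1)$. Since $\mathrm{Var}(T)\le3/2$, Chebyshev's inequality shows that $E(h_g(T)1\{K\ge1\})$ is bounded away from zero for $|g|\le1$. So $1-q(0)$ is bounded away from zero on the event $|G|\le1$.

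(b) The stated condition is $c^2\Lambda^{3/2}\to0$. Equation (8) gives
$$c_*^2\kappa=c^2\Lambda a^5\le1-a\le2c+2c^2\Lambda.\tag{15}$$
If $c_*^2\kappa\to0$, then $T-t_0\to0$ in mean square. By Lemma 6(c), therefore,
$$c_*^2\kappa\to0\quad\text{implies}\quad d_{TV}(q,\mathrm{Poi}(\kappa))\to0.\tag{16}$$

Suppose that $c^2\Lambda^{3/2}\to0$. Then $c^2\Lambda\to0$, so (16) applies. By (15), $(\Lambda-\kappa)/\sqrt\Lambda=(1-a)\sqrt\Lambda\to0$. Hence $d_{TV}(\mathrm{Poi}(\kappa),\mathrm{Poi}(\Lambda))\to0$, which proves sufficiency.

Now suppose that $d_{TV}(q,\mathrm{Poi}(\Lambda))\to0$. Passing to subsequences, we may assume that $\Lambda$ and $c$ have limits, possibly infinite. If $\Lambda$ has a finite limit, then $q(1)/(\Lambda q(0))=E\psi_G(c\chi_1^2)$ must tend to one. As in the proof of Theorem 8, this forces $c\to0$, as required.

If $\Lambda\to\infty$, note that on the event $|G|\le1$, $q$ is at most a constant multiple of $\mathrm{Poi}(\kappa)$. Chebyshev's inequality then forces $\Lambda-\kappa=O(\sqrt\Lambda)$, so $a\to1$. By (15) and (16), $d_{TV}(\mathrm{Poi}(\kappa),\mathrm{Poi}(\Lambda))\to0$. The central limit theorem now gives $(1-a)\sqrt\Lambda\to0$, and (15) gives $c^2\Lambda^{3/2}\to0$.

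(c) By the central limit theorem for compound Poisson sums, $((K-\kappa)/\sqrt\kappa,\,T-t_0)$ converges in distribution to a centered normal pair $(Z_1,Z_2)$. Its variances are $1$ and $3\eta$, and its covariance is $\sqrt\eta$. By Lemma 6(c), we must weight this law by $\exp(-(Z_2-g-1)^2/2)$. This is the same as conditioning on $Z_2+Z_3=g+1$, where $Z_3$ is an independent standard normal variable. The conditional law of $Z_1$ is the stated normal law, with $g$ in place of $G$. The weights are bounded and equicontinuous, and the limit law is continuous. So the distribution functions converge uniformly, and uniformly for bounded $g$.

Finally, suppose that $c^2\Lambda\to\infty$ and $\Lambda^2/c\to\infty$. Then $\Lambda^5=(c^2\Lambda)(\Lambda^2/c)^2\to\infty$, so $x\to\infty$, and $\kappa\to\infty$ by (14). Also $a\to0$ by (8), and $c_*\le(2\kappa)^{-1/2}\to0$. Therefore
$$\frac{\sigma_0^4\kappa^5}{n\Lambda^4}=2c_*^2\kappa=1-a^2-2c_*\to1.\qquad\square$$

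For fixed $m$, Theorem 9 gives the following picture. The approximation by $\mathrm{Poi}(\Lambda)$ holds exactly when $\sigma_0^2=o(\sqrt n\,(\ln n)^{-3/4})$. The posterior concentrates on one block exactly when $\sigma_0^2/(\sqrt n\,(\ln n)^2)\to\infty$. At the intermediate value $\sigma_0^2=\sqrt n$, the posterior is centered at $\kappa\sim((m/2)\ln n)^{4/5}$, and the approximating normal law for $B$ has variance $4\kappa/5$.
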